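\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Optimal Egalitarian Ratio of Randomized Strategyproof Hybrid Facility Location on an Interval is $\Theta(\sqrt{n}/\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hybrid facility location model of Feigenbaum and Sethuraman. One facility is to be placed on a closed interval, and each of $n$ agents either wants it far from his location (type $1$) or wants it close (type $2$). Both types and locations are private. The planner seeks a randomized mechanism, strategyproof in expectation, that approximately maximizes the egalitarian objective, namely the expected value of the minimum utility. Deterministic strategyproof mechanisms have an unbounded approximation ratio. For randomized ones, Feigenbaum and Sethuraman proved a lower bound of $\frac32$, while a uniformly random location gives a ratio of $O(\sqrt n)$.

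We close this gap up to a constant factor: the optimal ratio is $\Theta(\sqrt n/\log n)$. The lower bound applies to every randomized strategyproof mechanism for the hybrid model. It uses agents of both types to limit the influence of any single report. The upper bound comes from an explicit mechanism that sweeps probability into sparsely populated parts of the interval. We also show that the optimal ratio for lotteries over deterministic strategyproof mechanisms is $\Theta(\sqrt n)$, so no such lottery is asymptotically optimal.
\end{abstract}

\section{Introduction}

A town that builds a stadium cannot please everybody. The fans would like to walk to the games, and the other residents would like to be spared the noise. A cautious council might choose the site that is best for the person who is hurt the most. In a crowded town this means finding the longest stretch of road on which no opponent of the stadium lives. But if the council learns about the residents only from their own statements, then any of them can eliminate a site by claiming to be an opponent who lives there. It is natural to ask how much use the council can make of these statements at all.

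This question belongs to the \emph{hybrid model} of Feigenbaum and Sethuraman \cite{FS}. There are $n$ agents on a closed interval. The utility of a type $1$ agent is his distance from the facility, and that of a type $2$ agent is the interval's length less this distance. Each agent reports a type and a location, and may lie about either. As in the framework of Procaccia and Tennenholtz \cite{PT}, the planner must use a strategyproof mechanism without payments, and is judged by the worst case approximation ratio. Our subject is the \emph{egalitarian} objective, the minimum of the agents' utilities. It is shown in \cite{FS} that deterministic strategyproof mechanisms have an unbounded ratio for this objective, and that randomized ones cannot beat $\frac32$. This leaves open whether randomization can achieve a constant ratio.

The hybrid model was also studied by Zou and Li \cite{ZL} and by Feigenbaum et al.\ \cite{FLSWZ}. Anastasiadis and Deligkas \cite{AD} consider the egalitarian objective when locations are public, and when there are several facilities. The case in which all agents have type $1$ is the obnoxious facility problem of Cheng, Yu and Zhang \cite{CYZ}, whose deterministic mechanisms are characterized in \cite{IN,FS}. For that case, Chan, Lin and Wang \cite{CLW} recently proved an egalitarian upper bound of $O(\sqrt n)$. The uniform distribution, one of the mechanisms they consider, achieves this order in the hybrid model too. To our knowledge, the published bounds for the hybrid model leave the whole range between a constant and order $\sqrt n$ open. For recent work on the egalitarian cost of a desirable facility, where the ratios are constants, see \cite{BT,HI}.

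We prove the following results on the egalitarian objective, for one facility on an interval:
\begin{itemize}
\item We design a randomized mechanism for the hybrid model that is strategyproof in expectation and $O(\sqrt n/\log n)$-approximate (Theorem \ref{thm:upper}).
\item We prove that every randomized mechanism for the hybrid model that is strategyproof in expectation has ratio $\Omega(\sqrt n/\log n)$ (Theorem \ref{thm:lower}). Our mechanism is therefore optimal up to a constant factor. This bound needs both types to be allowed, and needs types and locations to be private.
\item We show that the best ratio of a lottery over deterministic strategyproof mechanisms is $\Theta(\sqrt n)$ (Theorem \ref{thm:universal}). This class includes all mechanisms that ignore the reports. Thus, in the worst case, the reports are worth a factor of $\Theta(\log n)$ to the planner.
\end{itemize}
The results are asymptotic, and we have not tried to optimize the constants.

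Several of our ingredients have precedents. Profiles that are densely populated outside a few holes, modified one agent at a time, appear in the $\frac32$ bound of \cite{FS}. The principle that agents in a large random population have little influence on average is studied by Al-Najjar and Smorodinsky \cite{AS}. We need a stronger, local form of it, which we derive from strategyproofness. Finally, our mechanism mixes an insensitive rule with a rule that strictly punishes lies, an idea due to Nissim, Smorodinsky and Tennenholtz \cite{NST}.

\section{Model}

We use the model of \cite{FS}, with the interval rescaled to $I=[0,1]$. Each agent $i\in N=\{1,\ldots,n\}$ has a type $\theta_i\in T=\{1,2\}$ and a location $x_i\in I$. His benefit from a facility at $y$ is
\[
B(\theta_i,x_i,y)=\begin{cases}|x_i-y| & \text{if }\theta_i=1,\\ 1-|x_i-y| & \text{if }\theta_i=2.\end{cases}
\]
A \emph{report} is a pair in $T\times I$, and a \emph{profile} $(\theta,{\bf x})$ consists of one report per agent. A randomized mechanism $f$ assigns to each profile a probability distribution on $I$, from which the facility location is drawn.

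\begin{definition}
A randomized mechanism is \emph{strategyproof} if, whatever the other agents report, every agent maximizes his expected benefit by reporting his true type and location. It is \emph{universally strategyproof} if it draws a deterministic strategyproof mechanism, independently of the reports, and then runs it.
\end{definition}

The egalitarian social benefit of a location is $sb(\theta,{\bf x},y)=\min_{i\in N}B(\theta_i,x_i,y)$. As in \cite{FS}, the social benefit of a distribution $\pi$ is $\E_{Y\sim\pi}[sb(\theta,{\bf x},Y)]$, so the minimum is taken inside the expectation. We write $OPT=\max_{y\in I}sb(\theta,{\bf x},y)$. A mechanism is $\alpha(n)$-approximate if its social benefit is at least $OPT/\alpha(n)$ on every profile with $n$ agents. Logarithms are to base $2$, and $t_+=\max\{t,0\}$.

Given a profile, let $A$ consist of $0$, $1$ and the locations of the type $1$ agents. A \emph{gap} is an open interval between consecutive points of $A$.

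\begin{lemma}\label{lem:gaps}
Let $w$ be the length of a longest gap.
\begin{enumerate}
\item $OPT\le w$, and $sb(\theta,{\bf x},y)\ge\dist(y,A)$ for every $y\in I$.
\item If the interior of an interval $J\subseteq I$ contains at most $s-1$ points of $A$, then $\int_J\dist(y,A)\,dy\ge |J|^2/(4s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w=1$ then $OPT\le w$ trivially. Otherwise every gap has a type $1$ agent at one of its ends, so every point is within $w$ of such an agent. A type $1$ agent has benefit at least $\dist(y,A)$, and a type $2$ agent has benefit at least $\min\{y,1-y\}\ge\dist(y,A)$. For the second part, $A$ cuts $J$ into at most $s$ pieces, and a piece of length $t$ contributes at least $t^2/4$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

In particular, the uniform distribution on $I$ has social benefit at least
\begin{equation}\label{eq:uniform}
\max\Big\{\frac{1}{4(n+1)},\frac{w^2}{4}\Big\}\ \ge\ \frac{w}{4\sqrt{n+1}}.
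\end{equation}

\section{A Randomized Mechanism for the Hybrid Model}

To improve on (\ref{eq:uniform}) we must move probability into places with few type $1$ agents. The difficulty is that these places compete for a limited supply of probability, so an agent might gain by falsely occupying one of them. The next lemma resolves this difficulty. One should think of $[j-1,j]$ as a small cell, and of $e_j$ as a measure of how empty it is.

\begin{lemma}[Sweep Lemma]\label{lem:sweep}
Let $M$ be a positive integer, and call $e\in\mathbb{R}_{\ge0}^M$ admissible if $\|e\|:=\sum_je_j\le M^2$. To each admissible $e$ one can assign a nonnegative measure $\mu_e$ on $[-M,2M]$, of total mass $6M$, so that the following hold for $F_e(x)=\int|x-y|\,d\mu_e(y)$:
\begin{enumerate}
\item $F_e(x)$ is nonincreasing in $e_j$ if $x\in[j-1,j]$, and nondecreasing in $e_j$ if $x\notin(j-1,j)$. It does not depend on $e$ if $x\notin(-M,2M)$.
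\item Changing one coordinate of $e$ by $\lambda\ge1$ changes $F_e(x)$ by at most $3\lambda$.
\item If $e\ne0$, then on $[j-1,j]$ the measure $\mu_e$ is at least $e_j/\sqrt{\|e\|}$ times Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
We first sweep from left to right. Set $v_1=0$, and for $j=1,\ldots,M$ let
\[
u_j=\sqrt{v_j^2+e_j},\qquad a_j=u_j-v_j,\qquad v_{j+1}=(u_j-1)_+ .
\]
Let $V$ be the continuous function with $V(j)=v_1+\cdots+v_j$ for $j=0,\ldots,M$, which is affine on each $[j-1,j]$ and on $[M,2M]$, and is zero outside $(0,2M)$.\footnote{On $[0,M]$, $V$ resembles the height of a rising particle that is slowed by gravity and receives energy $e_j$ at time $j$. Identity (\ref{eq:energy}) is its energy balance.} Since $e_j=u_j^2-v_j^2$ and $u_j^2=v_{j+1}^2+2v_{j+1}+\min\{u_j,1\}^2$, we have
\begin{equation}\label{eq:energy}
\sum_{j<t}e_j=v_t^2+2V(t)+\sum_{j<t}\min\{u_j,1\}^2\qquad(t=1,\ldots,M).
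\end{equation}
Hence $v_j\le u_j\le\sqrt{\|e\|}\le M$ and $V(M)\le M^2/2$.

Let $\delta_y$ denote the unit mass at $y$, and let $V''$ be the signed measure whose atoms are the jumps in the slope of $V$. As $V$ has compact support, $V''$ has total mass $0$ and $\int|x-y|\,dV''(y)=2V(x)$. Define
\[
\nu=\sum_{j=1}^M\delta_j+2M\delta_M+V''.
\]
The mass of $\nu$ at $j\in\{1,\ldots,M-1\}$ is $1+v_{j+1}-v_j\ge a_j$. Its mass at $M$ is $2M+1-V(M)/M-v_M\ge M-v_M\ge a_M$. Its only other atom is $V(M)/M\ge0$, at $2M$. Thus $\nu\ge\sum_ja_j\delta_j$, and $\nu$ has total mass $3M$.

Next we sweep from right to left. That is, we apply the same construction to $(e_M,\ldots,e_1)$ and reflect the result by $x\mapsto M-x$. This gives a function $\tilde V$, a number $\tilde a_j$ for each cell $[j-1,j]$, and a measure $\tilde\nu\ge\sum_j\tilde a_j\delta_{j-1}$ of total mass $3M$. Let $m_j=\min\{a_j,\tilde a_j\}$, let $\mathcal U_j$ be the uniform probability measure on $[j-1,j]$, and set
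\[
\mu_e=\nu+\tilde\nu+\sum_{j=1}^Mm_j\,(2\,\mathcal U_j-\delta_{j-1}-\delta_j).
\]
This measure is nonnegative, is supported in $[-M,2M]$, and has mass $6M$. Integrating $|x-y|$ gives
\begin{equation}\label{eq:F}
F_e(x)=F_0(x)+2V(x)+2\tilde V(x)-2\sum_{j=1}^Mm_j\,(x-j+1)_+(j-x)_+ ,
\end{equation}
where $F_0$ is the function obtained for $e=0$. We now verify the three properties.
\begin{enumerate}
\item Suppose $e_j$ is raised. Then $v_1,\ldots,v_j$ are unchanged, and all $u_i$ and $v_i$ weakly increase. So $V$ weakly increases everywhere and is unchanged on $[j-1,j]$. The number $a_i$ is unchanged for $i<j$ and weakly increases for $i=j$. It weakly decreases for $i>j$, because $\sqrt{v^2+e_i}-v$ is nonincreasing in $v$. The mirror images of these statements hold for the second sweep. Consequently $m_j$ weakly increases and every other $m_i$ weakly decreases. The monotonicity claims now follow from (\ref{eq:F}). Outside $(-M,2M)$, (\ref{eq:F}) reads $F_e=F_0$.
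\item Suppose $e_j$ is raised by $\lambda$. Every term on the right of (\ref{eq:energy}) weakly increases, so none increases by more than $\lambda$. Hence $2V(x)$ increases by at most $\lambda$ for every $x$. Each $v_i^2$ and each $u_i^2$ also increases by at most $\lambda$ (for $u_j$, recall that $v_j$ is unchanged). Thus $u_i$ and $v_i$ increase by amounts in $[0,\sqrt\lambda]$, and $a_i$ changes by at most $\sqrt\lambda$. The same holds for the second sweep, so $m_i$ changes by at most $\sqrt\lambda$. By (\ref{eq:F}), $F_e(x)$ changes by at most $2\lambda+\frac12\sqrt\lambda\le3\lambda$.
\item If $e_j>0$ then $a_j=e_j/(u_j+v_j)\ge e_j/(2\sqrt{\|e\|})$, and likewise for $\tilde a_j$. So $2m_j\ge e_j/\sqrt{\|e\|}$.\qedhere
\end{enumerate}
\end{proof}

We now define the mechanism. Let
\[
L=\Big\lfloor\frac{\log n}{4}\Big\rfloor,\qquad M=\lceil\sqrt n\,\rceil,\qquad h=\frac1{L^2M},\qquad \lambda=\frac{L}{4nh^2}.
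\]
Then $L^5/4\le\lambda\le L^5$ and $2^L\le n^{1/4}$. Therefore, for all sufficiently large $n$,
\begin{equation}\label{eq:large}
L\ge3,\qquad\lambda\ge1,\qquad 2^L\lambda\le M,\qquad L^3\le\sqrt n.
\end{equation}
For the finitely many other values of $n$, we use the uniform distribution.

Divide $I$ into $L^2$ equal \emph{blocks}, and divide each block into $M$ \emph{cells} of length $h$. Cells contain their left endpoints but not their right ones, except that the last cell contains $1$. The first and last blocks are \emph{outer}, and the others are \emph{inner}. For each \emph{level} $\ell=1,\ldots,L$ define
\[
\gamma_\ell(s)=\min\{1,(2-s/2^{\ell-1})_+\}.
\]
This function equals $1$ for $s\le2^{\ell-1}$, equals $0$ for $s\ge2^\ell$, and is affine in between.

Consider an inner block with left endpoint $y_0$, and let $s_j$ be one plus the number of type $1$ reports in its $j$th cell. The \emph{level $\ell$ lottery} of this block is the image of $\mu_e/(6M)$ under $y\mapsto y_0+hy$, where
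\[
e_j=\lambda\,2^{\ell-1}\gamma_\ell(s_j).
\]
By (\ref{eq:large}), $e$ is admissible whatever the values $s_j$ are. The lottery is supported on the closure of the block and its two neighbors, and hence in $I$.

\begin{theorem}\label{thm:upper}
Let $n$ satisfy (\ref{eq:large}), and let $f$ be the mechanism that uses each of the following rules with probability $\frac14$:
\begin{enumerate}
\item[(R-1)] Choose a uniformly random point of $I$.
\item[(R-2)] Choose a uniformly random point of the two outer blocks.
\item[(R-3)] Choose a uniformly random agent. If he reports $(2,x)$, output $x$. If he reports $(1,x)$, output $1$ when $x\le\frac12$ and $0$ otherwise.
\item[(R-4)] Choose an inner block and a level uniformly at random, and use the corresponding lottery.
\end{enumerate}
Then $f$ is strategyproof, and it is $2200\sqrt n/L=O(\sqrt n/\log n)$-approximate for the egalitarian objective.
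\end{theorem}

\begin{proof}
We begin with strategyproofness. Rules (R-1) and (R-2) ignore the reports, and (R-3) gives the chosen agent a favorite location if he is truthful. So a lie can only help in (R-4). There are two cases.
\begin{enumerate}
\item The agent's true report is $(1,x)$. A lie that changes the counts removes him from his own cell, and possibly adds him to another. The removal weakly raises $e_j$ for a cell containing $x$. The addition weakly lowers $e_j$ for a cell whose interior does not contain $x$. By property 1 of Lemma \ref{lem:sweep}, neither step increases his expected distance in any of the lotteries.
\item The agent's true report is $(2,x)$. He affects (R-4) only by reporting some $(1,x')$ with $x'$ in an inner block. This changes one count from $s$ to $s+1$. The corresponding coordinate $e_j$ changes only at a level with $2^{\ell-1}\le s<2^\ell$, and then by exactly $\lambda$. So at most one lottery is affected. If $|x-x'|>2/L^2$, his expected distance in that lottery is unchanged, by property 1. Otherwise, by property 2, his gain from (R-4) is at most
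\[
\frac14\cdot\frac1{(L^2-2)L}\cdot\frac{h}{6M}\cdot3\lambda\ \le\ \frac{\lambda h^2}{4L}=\frac1{16n}.
\]
But now $|x-x'|\le2/L^2\le\frac14$. If he is chosen in (R-3), the facility is placed at distance at least $\frac12$ from $x'$, hence at least $\frac14$ from $x$, instead of at $x$. This costs him at least $\frac1{4n}\cdot\frac14=\frac1{16n}$, which cancels the gain.
\end{enumerate}

For the approximation ratio, fix a profile whose longest gap has length $w$. By Lemma \ref{lem:gaps}, it suffices to show that the output $Y$ satisfies $\E[\dist(Y,A)]\ge Lw/(2200\sqrt n)$. By the same lemma, (R-1) contributes at least $\max\{\frac1{32n},\frac{w^2}{16}\}$ to this expectation. If $w\ge1/L^2$, this is at least $Lw/(16\sqrt n)$, since $L^3\le\sqrt n$. If $w\le8h$, it is at least $Lw/(256\sqrt n)$. So assume $8h<w<1/L^2$. The longest gap then meets at most two blocks, and one of them contains a part of it of length at least $w/2$.

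Suppose that this block is outer. Then (R-2) contributes at least $\frac14\cdot\frac{L^2}2\cdot\frac{w^2}{16}$, and together the first two rules give at least
\[
\frac1{32n}+\frac{L^2w^2}{128}\ \ge\ \frac{Lw}{32\sqrt n}.
\]

Suppose finally that the block is inner. Let $b_j$ be the integral of $\dist(y,A)$ over its $j$th cell, so that $b_j\ge h^2/(4s_j)$ by Lemma \ref{lem:gaps}. Put $k_0=Z_0=0$, and for $\ell\ge1$ put
\[
k_\ell=\sum_j\gamma_\ell(s_j),\qquad Z_\ell=\sum_j\gamma_\ell(s_j)\,b_j,\qquad X_\ell=Z_\ell\sqrt{2^{\ell-1}/k_\ell}.
\]
Both $k_\ell$ and $Z_\ell$ are nondecreasing in $\ell$, because $\gamma_\ell$ is. The cells of the block that lie inside the longest gap form an interval of length at least $w/2-2h\ge w/4$, and each has $\gamma_1(s_j)=1$. Hence $k_1>0$, and $Z_1\ge w^2/64$ by Lemma \ref{lem:gaps}.

The level $\ell$ lottery of the block is used with probability at least $1/(4L^3)$. By property 3, its contribution to $\E[\dist(Y,A)]$ is at least
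\begin{equation}\label{eq:contribution}
\frac1{4L^3}\cdot\frac1{6Mh}\sum_j\frac{e_j\,b_j}{\sqrt{\|e\|}}=\frac{\sqrt\lambda}{24L}\,X_\ell .
\end{equation}
A single $X_\ell$ may be small, but the levels cannot all be poor. Only cells with $s_j<2^t$ contribute to $k_t-k_{t-1}$, and these have $b_j\ge h^2/2^{t+2}$. So $k_t-k_{t-1}\le2^{t+2}h^{-2}(Z_t-Z_{t-1})$, and
\[
\sum_{\ell=1}^L\frac1{X_\ell^2}
\le\frac8{h^2}\sum_{\ell=1}^L\sum_{t=1}^{\ell}2^{t-\ell}\,\frac{Z_t-Z_{t-1}}{Z_t^2}
\le\frac{16}{h^2}\sum_{t=1}^L\frac{Z_t-Z_{t-1}}{Z_t^2}
\le\frac{32}{h^2Z_1}.
\]
In the last step, the term $t=1$ equals $1/Z_1$, and each later term is at most $1/Z_{t-1}-1/Z_t$. The power mean inequality now gives $\sum_\ell X_\ell\ge L^{3/2}h\sqrt{Z_1/32}$. Summing (\ref{eq:contribution}) over the levels and using $h\sqrt\lambda=\sqrt L/(2\sqrt n)$, we obtain
\[
\E[\dist(Y,A)]\ \ge\ \frac{L}{48\sqrt n}\sqrt{\frac{Z_1}{32}}\ \ge\ \frac{Lw}{2200\sqrt n}.\qedhere
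\]
\end{proof}

\section{The Influence of a Single Agent in the Hybrid Model}\label{sec:influence}

In the mechanism above, one agent can change the facility's expected distance from any given point by only $O(1/n)$. In this section we show that a restriction of this kind is forced by strategyproofness, on average over a suitable random population.

Averaging a mechanism over all permutations of the agents preserves strategyproofness and any approximation guarantee. We therefore fix a strategyproof mechanism $f$ that is \emph{anonymous}, meaning that it depends only on the multiset $Q$ of reports. Write $U(x;Q)=\E_{Y\sim f(Q)}|x-Y|$, and use $+$ for adding a report to a multiset. Our starting point is that no change of one report can increase $U(x;\cdot)$ by more than changing $(2,x)$ into $(1,x)$ does.

\begin{lemma}\label{lem:mimic}
For every multiset $Q$ of $n-2$ reports, all reports $\alpha,\alpha'$, and every $x\in I$,
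\[
U(x;Q+\alpha'+(2,x))\ \le\ U(x;Q+\alpha+(1,x)).
\]
\end{lemma}

\begin{proof}
The left side is at most $U(x;Q+\alpha'+\alpha)$, since the agent $(2,x)$ cannot gain by reporting $\alpha$. The right side is at least $U(x;Q+\alpha+\alpha')$, since the agent $(1,x)$ cannot gain by reporting $\alpha'$.
\end{proof}

To exploit this, we place groups of agents with random types on a grid. Let $K=2^D\le\sqrt n$, where $D$ is a positive integer, and assume $n^{3/8}\ge20$. Let $G=\{0,\frac1K,\ldots,1\}$. If $x\in G$ is an odd multiple of $2^{-t}$ with $1\le t\le D$, we call $r(x)=2^{-t}$ its \emph{scale}. We also set $r(0)=r(1)=1$. At each $x\in G$ we place
\[
n_x=\big\lfloor n\,r(x)^{5/4}/20\big\rfloor\ \ge\ n\,r(x)^{5/4}/40
\]
agents, called \emph{probes}. Since $\sum_{t\ge1}2^{-t/4}<6$, there are at most $\frac n{20}(2+\frac12\cdot6)=\frac n4$ probes. All other agents have type $1$ and are called \emph{residents}.

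Let $P$ denote the locations of the residents, and let $c_x$ be the number of probes at $x$ that have type $1$. The pair $(P,c)$ determines the multiset of reports, so we may write $U(x;P,c)$. We draw the numbers $c_x$ independently, with
\[
\Pr(c_x=j)=\frac{2(j+1)}{n_x(n_x+1)}\qquad(j=0,\ldots,n_x-1).
\]
Thus each grid point always has a probe of type $2$. Let $Y_P$ be the facility location when $c$ is drawn in this way and $f$ is run on $(P,c)$. Let $c^x$ denote $c$ with $c_x$ increased by one, and define
\[
\bar U(x;P)=\E|x-Y_P|,\qquad \sigma(x;P)=\E_c\big[U(x;P,c^x)-U(x;P,c)\big].
\]
By strategyproofness, $U(x;P,c)$ is nondecreasing in $c_x$, so $\sigma(x;P)\ge0$.

\begin{theorem}[Influence Theorem]\label{thm:influence}
In this setting, the following hold for every $x\in G$ and every $P$.
\begin{enumerate}
\item If $P'$ differs from $P$ in the location of one resident, then
\[
|\bar U(x;P')-\bar U(x;P)|\le\sigma(x;P)+\sigma(x;P').
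\]
\item If $x\in\{0,1\}$ then $\sigma(x;P)\le40/n$. In general,
\[
\sigma(x;P)\ \le\ \frac{40}n\Big(13+\sum_{t=1}^D2^{3t/4}\Pr\big(|Y_P-x|<2^{1-t}\big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:mimic} with $\alpha$ and $\alpha'$ equal to the resident's reports in $P$ and $P'$. This gives $U(x;P',c)\le U(x;P,c^x)$. Averaging over $c$ yields $\bar U(x;P')-\bar U(x;P)\le\sigma(x;P)$. Exchanging $P$ and $P'$ completes the first part.

For the second part we fix $P$ and omit it from the notation. Let $x\in\{0,1\}$, and fix all coordinates of $c$ other than $c_x$. The increments of $U(x;c)$ in $c_x$ are nonnegative and sum to at most $1$. Each value of $c_x$ has probability at most $2/(n_x+1)\le40/n$. Hence $\sigma(x)\le40/n$.

Now let $y\in G\setminus\{0,1\}$ and $r=r(y)$. The points $y\pm r$ are grid points of larger scale. Define
\[
\Delta(c)=\frac{U(y-r;c)+U(y+r;c)}2-U(y;c)=\E_{Y\sim f(P,c)}\big[(r-|Y-y|)_+\big]\in[0,r].
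\]
For $x=y\pm r$, Lemma \ref{lem:mimic} with $\alpha'=(1,y)$ and $\alpha=(2,y)$ gives $U(x;c^y)\le U(x;c^x)$. Therefore
\begin{equation}\label{eq:recursion}
\sigma(y)\le\frac{\sigma(y-r)+\sigma(y+r)}2+\E_c[\Delta(c)-\Delta(c^y)].
\end{equation}
For $0\le j\le n_y$, let $\Delta_j$ be the expectation of $\Delta$ when $c_y$ is set to $j$ and the other coordinates are random. Summation by parts gives
\[
\E_c[\Delta(c)-\Delta(c^y)]=\frac2{n_y(n_y+1)}\sum_{j=0}^{n_y-1}(j+1)(\Delta_j-\Delta_{j+1})\le\frac2{n_y(n_y+1)}\sum_{j=0}^{n_y-1}\Delta_j .
\]
In the last expression, the indices with $j+1\le n_y\sqrt r$ contribute at most $2r^{3/2}/n_y$. For the others we have $\Delta_j\le(j+1)\Delta_j/(n_y\sqrt r)$, so they contribute at most $\E_c[\Delta(c)]/(n_y\sqrt r)$. Also $\E_c[\Delta(c)]\le r\Pr(|Y_P-y|<r)$ and $n_y\ge nr^{5/4}/40$. So the last term of (\ref{eq:recursion}) is at most
\[
g(y):=\frac{40}n\Big(2r^{1/4}+r^{-3/4}\Pr(|Y_P-y|<r)\Big).
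\]

We solve the recursion using the classical Faber--Schauder tent functions. Let
\[
S(x)=\frac{40}n+\sum_{y\in G\setminus\{0,1\}}\Big(1-\frac{|x-y|}{r(y)}\Big)_+\,g(y).
\]
Then $S(0)=S(1)=40/n$, and $S(y)=\frac12(S(y-r)+S(y+r))+g(y)$ for $r=r(y)$. Indeed, tents of larger scale are affine on $[y-r,y+r]$, and all remaining tents except that of $y$ vanish at the three points involved. Induction from large scales to small ones now gives $\sigma\le S$ on $G$.

For a given $x$ and each scale $r=2^{-t}$, at most one $y$ of that scale has $|x-y|<r$. For this $y$, the event $|Y_P-y|<r$ implies $|Y_P-x|<2r$. The claimed bound follows, since $1+2\sum_{t\ge1}2^{-t/4}<13$.
\end{proof}

Thus a resident has influence $O(1/n)$ at $x$, unless the facility is concentrated near $x$. In Section \ref{sec:lower} we construct profiles on which the facility cannot become concentrated unless residents have large influence. Together, the two statements will bound both the influence and the concentration.

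\section{Lower Bounds on Universally Strategyproof Mechanisms}

We first dispose of lotteries over deterministic mechanisms. We use one consequence of the characterization in \cite[Theorem 4]{FS}, which builds on \cite{IN}: for each $n$, a deterministic strategyproof mechanism takes at most two values on the profiles in which all agents have type $1$.

\begin{theorem}\label{thm:universal}
For $n\ge4$, every universally strategyproof mechanism has ratio at least $\sqrt n/12$ for the egalitarian objective, even when all agents have type $1$. The uniform distribution is universally strategyproof and $4\sqrt{n+1}$-approximate in the hybrid model.
\end{theorem}

\begin{proof}
The second claim follows from (\ref{eq:uniform}). For the first, let $k=\lceil\sqrt n\,\rceil$ and $J_j=(\frac{j-1}k,\frac jk)$ for $j=1,\ldots,k$. The $j$th profile has type $1$ agents at both ends of $J_j$ and at every multiple of $\frac1{n-3}$ in $I\setminus J_j$. Any remaining agents have type $1$ and are at $0$. On this profile $OPT\ge\frac1{2k}\ge\frac1{4\sqrt n}$. The social benefit is at most $\frac1{2k}$ inside $J_j$, and at most $\frac1{2(n-3)}\le\frac2n$ outside it.

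A deterministic strategyproof mechanism outputs a point of $J_j$ on the $j$th profile for at most two values of $j$. So, for some $j$, a universally strategyproof mechanism does this with probability at most $2/k$. Its social benefit on that profile is at most $\frac2n+\frac1{k^2}\le\frac3n$.
\end{proof}

\section{Lower Bounds on General Randomized Mechanisms}\label{sec:lower}

We now show that Theorem \ref{thm:upper} is tight. Emptying a single hole in a dense population would require moving many residents, whose combined influence could be large. So we start with many partly filled holes, and thin them out gradually around a random target. Each phase moves few residents in relation to the uncertainty that remains about the target.

\begin{theorem}\label{thm:lower}
When $T=\{1,2\}$, every randomized strategyproof mechanism has ratio $\Omega(\sqrt n/\log n)$ for the egalitarian objective.
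\end{theorem}

\begin{proof}
We may assume that the mechanism is anonymous and that $n$ exceeds a suitable absolute constant. Let $K=2^D$ be the largest power of two with
\begin{equation}\label{eq:K}
K^2D^2\le10^{-5}n,
\end{equation}
so that $K=\Theta(\sqrt n/\log n)$ and $D\ge3$. We show that the ratio is at least $K/170$. Place the probes as in Section \ref{sec:influence}, leaving at least $3n/4$ residents.

\medskip\noindent\emph{The profiles.}
Let $w=K/n$, which is at most $1/(2K)$. For $i=0,\ldots,K-1$, \emph{hole} $i$ is the open interval $H_i=(\frac iK,\frac iK+w)$. It contains no probes. Place a resident at both ends of every hole, at $1$, and at every multiple of $8/n$ in $I$ outside the holes. This uses at most $2K+\frac n8+2\le\frac n4$ residents, who never move. Every point outside the holes is within $4/n$ of one of them.

Say that a hole has \emph{fineness} $m$ if it contains exactly $m-1$ residents, who cut it into $m$ equal parts. Let $\ell=D-2$, $m_0=1$, and $m_k=D2^k$ for $1\le k\le\ell$. In the initial arrangement $P^0$, every hole has fineness $m_\ell=DK/4$. This uses at most $DK^2/4\le n/4$ further residents. All remaining residents are at $0$.

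Let $\xi_0,\ldots,\xi_{\ell-1}$ be independent random variables, each the sum of three independent fair bits, and independent of the probes' types. For $0\le k<\ell$ define
\[
z_k=\sum_{j=k}^{\ell-1}2^j\xi_j,\qquad J_k=\{z_k,\,z_k+1,\ldots,\,z_k+3(2^k-1)\},
\]
and let $z=z_0$ be the \emph{target}. Then $\{z\}=J_0\subseteq J_1\subseteq\cdots\subseteq J_{\ell-1}\subseteq\{0,\ldots,K-1\}$.

We modify $P^0$ in phases $k=\ell-1,\ldots,0$. In phase $k$, the fineness of every hole in $J_k$ is reduced from $m_{k+1}$ to $m_k$. As $m_k$ divides $m_{k+1}$, this only requires removing residents from the holes. We move them to $0$ one at a time, from left to right. The number of moves in phase $k$ is
\[
(3\cdot2^k-2)(m_{k+1}-m_k)\le3D4^k,
\]
and is not random. We obtain a random sequence $P^0,P^1,\ldots,P^R$ of fixed length. The arrangements before and after any move of phase $k$ are determined by $\xi_k,\ldots,\xi_{\ell-1}$.

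\medskip\noindent\emph{Concentration and influence.}
For every integer $i$, let $\bar U_i(P)=\E|Y_P-i/K|$ and
\[
p_i(P)=\E\big[(1-|KY_P-i|)_+\big]=\frac K2\big(\bar U_{i-1}(P)-2\bar U_i(P)+\bar U_{i+1}(P)\big).
\]
The numbers $p_i(P)$ are nonnegative and sum to $1$. Let $\sigma_i(P)=\sigma(i/K;P)$ for $0\le i\le K$, and put $\sigma_i=\sigma_0$ for $i<0$ and $\sigma_i=\sigma_K$ for $i>K$. Both displayed inequalities of Theorem \ref{thm:influence} then hold at $x=i/K$ for every integer $i$. For the first, this is because $\bar U_i-\bar U_0$ does not depend on $P$ when $i<0$, and similarly on the right. For the second, it is because $\sigma_0,\sigma_K\le40/n$.

Define
\[
\rho=K\sup_{s,a}\E\big[p_{z+a}(P^s)\big],\qquad \sigma^*=\sup_{s,a}\E\big[\sigma_{z+a}(P^s)\big],
\]
where $0\le s\le R$, $a\in\mathbb Z$, and the expectations are over $\xi$. Both quantities are finite, as $\rho\le K$ and $\sigma^*\le1$. We bound each in terms of the other.

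For $r=2^{-t}$ with $1\le t\le D$ we have $\Pr(|Y_P-i/K|<2r)\le\sum_{|b|\le2rK}p_{i+b}(P)$, and this sum has at most $5rK$ terms. For $i=z+a$ and $P=P^s$, its expectation is at most $5r\rho$. The second part of Theorem \ref{thm:influence} therefore gives
\begin{equation}\label{eq:first}
\sigma^*\le\frac{40}n\Big(13+5\rho\sum_{t\ge1}2^{-t/4}\Big)\le\frac{1200\,(1+\rho)}n .
\end{equation}

For the other direction, fix $a$ and consider a move from $P^s$ to $P^{s+1}$ in phase $k$. Let $\eta_i=\bar U_i(P^{s+1})-\bar U_i(P^s)$. By the first part of Theorem \ref{thm:influence}, $\E|\eta_{z+b}|\le2\sigma^*$ for every integer $b$.

Condition on $\xi_k,\ldots,\xi_{\ell-1}$. This fixes $z_k$ and all the $\eta_i$, while $z-z_k$ is the sum of three independent uniform variables on $\{0,\ldots,2^k-1\}$. Let $\beta(b)=\Pr(z-z_k=b)$ and $\beta''(b)=\beta(b-1)-2\beta(b)+\beta(b+1)$. In terms of generating functions,
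\[
\sum_b\beta''(b)\zeta^b=\frac{(1-\zeta)^2}{\zeta}\cdot8^{-k}\Big(\frac{1-\zeta^{2^k}}{1-\zeta}\Big)^3
=8^{-k}\zeta^{-1}\big(1-\zeta^{2^k}\big)^2\big(1+\zeta+\cdots+\zeta^{2^k-1}\big).
\]
Hence $|\beta''(b)|\le2\cdot8^{-k}$, and $\beta''(b)=0$ unless $-1\le b\le3\cdot2^k-2$. Summing by parts twice, the conditional expectation of $p_{z+a}(P^{s+1})-p_{z+a}(P^s)$ equals
\[
\frac K2\sum_b\beta''(b)\,\eta_{z_k+a+b}\ \le\ K8^{-k}\sum_{|b|<3\cdot2^k}|\eta_{z+a+b}| .
\]
The inequality holds for every possible value of $z$, since $0\le z-z_k\le3\cdot2^k-3$. Taking expectations,
\[
\E\big[p_{z+a}(P^{s+1})\big]-\E\big[p_{z+a}(P^s)\big]\le K8^{-k}\cdot6\cdot2^k\cdot2\sigma^*=12K4^{-k}\sigma^*.
\]
Phase $k$ has at most $3D4^k$ moves, and there are fewer than $D$ phases. So the total increase along any initial part of the sequence is at most $36KD^2\sigma^*$.

The arrangement $P^0$ is not random, and $z$ is a sum of three independent uniform variables on $\{0,\ldots,2^\ell-1\}$. Hence $\E[p_{z+a}(P^0)]\le\max_i\Pr(z=i)\le2^{-\ell}=4/K$. We conclude that
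\begin{equation}\label{eq:second}
\rho\le4+36K^2D^2\sigma^*.
\end{equation}
Combining (\ref{eq:K}), (\ref{eq:first}) and (\ref{eq:second}) gives $\rho\le4+\frac12(1+\rho)$. Thus $\rho\le9$.

\medskip\noindent\emph{The final profile.}
In $P^R$ the hole $H_z$ is empty. By Lemma \ref{lem:gaps}, its midpoint has social benefit at least $w/2=K/(2n)$, whatever the types of the probes.

Every other hole $z+a$ has fineness at least $D|a|/4$. Indeed, if $k\ge1$ is the least index with $z+a\in J_k$, then its fineness is $D2^k$ and $|a|<3\cdot2^k$. If there is no such index, its fineness is $DK/4$ and $|a|<K$.

A facility in a hole of fineness $m$ has social benefit at most $w/(2m)$, and a facility outside the holes has social benefit at most $4/n$. Moreover $\Pr(Y_P\in H_i)\le2p_i(P)$, because $Kw\le\frac12$. Averaged over $\xi$ and over the types of the probes, the mechanism's social benefit on the final profile is therefore at most
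\[
\frac4n+\frac{w\rho}K\Big(1+2\sum_{a=1}^{K-1}\frac4{Da}\Big)\ \le\ \frac4n+\frac9n\,(1+8)=\frac{85}n ,
\]
where we used $\sum_{a=1}^{2^D-1}1/a\le D$. So there is a profile on which the mechanism obtains at most $85/n$ while $OPT\ge K/(2n)$. The ratio is at least $K/170$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}
In the hybrid model on an interval, with private types and locations, the optimal approximation ratio of randomized strategyproof mechanisms for the egalitarian objective is $\Theta(\sqrt n/\log n)$.
\end{corollary}

The lower bound does not hinge on how the utility of type $2$ agents is normalized. Apart from their incentives, the proof uses only that their benefit at the midpoint of $H_z$ is at least $w/2$. It therefore remains valid if their benefit is $C-|x_i-y|$ for any $C\ge1$.

\section{Future Research}

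Our bounds match in order of growth, but their constants are far apart, and it would be useful to have good mechanisms for moderate $n$. Rule (R-3) deters lies by individuals, and we have not determined whether a group strategyproof mechanism can also gain a logarithmic factor over the uniform distribution. Finally, Lemma \ref{lem:mimic} holds in every metric space, and Theorem \ref{thm:influence} makes no reference to the objective. They may be useful for the hybrid model in higher dimensions and for other measures of social benefit.

\end{document}
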